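\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumptions}[theorem]{Assumptions}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{Nonreversible Langevin Samplers in Rough Valleys:\\ A Square-Root Speed-Up and a Separation from Standard Kinetic Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding the drift $\beta J\nabla\log\pi$ to Langevin dynamics accelerates convergence, but it also forces a smaller time step. We show that the net gain can be a square root, on targets where momentum gains nothing.

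We consider valley distributions on $\R^{2n}$. These have $n$ slow variables, whose marginal varies on a scale $\ell\gg1$. Each is paired with one fast variable, whose conditional law has Cheeger constant and Fisher information of order one. The pairing may be hidden by a Lipschitz change of variables that is symplectic for $J$. No convexity is assumed. For $1\le\beta\le\ell$ we prove that the relaxation time is of order $\ell^2/\beta^2$. The constants are independent of $n$ if all but a bounded number of the conditional laws are symmetric, and polynomial in $n$ otherwise.

Under further derivative bounds and from a warm start, the splitting scheme of Duncan, Pavliotis and Zygalakis with a Runge--Kutta method of order $r$ then estimates bounded observables to fixed accuracy with $O(\ell^{1+1/r}n^{1/r}+n)$ evaluations, up to factors polynomial in the assumed bounds. We construct valley distributions on which, for every tuning, isotropic random walk Metropolis and MALA have cost at least $\ell^2$ up to logarithms, as do exact Hamiltonian Monte Carlo and kinetic Langevin dynamics with identity mass matrix. The speed-up comes from a current along the walls of the valley that no roughness can reflect.
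\end{abstract}

\section{Introduction}

Let $\pi=e^{-U}$ be a smooth positive probability density on $\R^d$, and suppose that we wish to compute $\pi(f)=\int f\pi\,dx$ from evaluations of $\nabla U$ and of $U$ up to a constant. For any skew-symmetric matrix $J$, the diffusion
\begin{equation}\label{eq:sde}
dX_t=(I+\beta J)\nabla\log\pi(X_t)\,dt+\sqrt2\,dW_t
\end{equation}
preserves $\pi$. Its spectral gap and asymptotic variance are at least as good as in the reversible case $\beta=0$ \cite{HHS,RBS,DLP}. Duncan, Pavliotis and Zygalakis \cite{DPZ} turned \eqref{eq:sde} into the sampler
\begin{equation}\label{eq:lie}
\widehat X_{j+1}=\Theta_{\Delta t}\circ\Phi_h(\widehat X_j),\qquad h=\beta\Delta t.
\end{equation}
Here $\Phi_h$ is one step of an integrator for $\dot x=J\nabla\log\pi(x)$, and $\Theta_{\Delta t}$ is one step of the Metropolis-adjusted Langevin algorithm (MALA). They expanded the bias and variance in $\Delta t$, and observed large gains over MALA at equal cost, in particular on a warped Gaussian.

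Whether there is a gain at equal cost cannot be read off from the diffusion alone. Since $h$ must stay bounded, a unit of time costs at least of order $\beta$ evaluations, so the relaxation time has to fall faster than $1/\beta$. For Gaussian targets this can be studied by linear algebra \cite{LNP,DPZ,ADW}. For other targets there are descriptions of the limit $\beta\to\infty$ \cite{RBS,DLP}, specially built mixing drifts \cite{CFIN}, and methods for tuning $J$ in a discretisation \cite{ZMSZ}.

There is also a strong competitor. Suppose that $\pi$ has spectral gap $m$ and $\nabla^2U\succeq-K$. Under mild growth conditions, kinetic Langevin dynamics relaxes in time $O(\sqrt{m+K}/m)$ \cite{CLW}. For convex $U$ this is the square root of the reversible time $1/m$, which is the most a lift can achieve \cite{EL}. Implementable samplers now attain this dependence on strongly log-concave targets \cite{CCLZ,BR}. When $K$ is of order one the bound gives no acceleration. Some structure is then necessary, since under a log-Sobolev inequality alone no algorithm is accelerated \cite{ZS}. We therefore ask whether \eqref{eq:lie} can give a square-root gain at equal cost without convexity, and whether it can do so where momentum cannot.

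We answer both questions affirmatively. A typical example in our class is
\begin{equation}\label{eq:warped}
\pi(u,y)\propto e^{-V(u)}\prod_{i=1}^n\frac1{\sigma_i(u_i)}\exp\Big(-\frac{(y_i-g_i(u_i))^2}{2\sigma_i(u_i)^2}\Big).
\end{equation}
Here $V$ varies on a scale $\ell\gg1$, while the centre lines $g_i$ and widths $\sigma_i$ are Lipschitz and may oscillate on the scale one. A Newtonian particle in such a valley can be turned back by the bumps. The flow of $J\nabla\log\pi$ follows level curves instead. In each plane $(u_i,y_i)$ it runs forward along one wall and backward along the other. If $V$ is neglected, the flux between two level curves is the same through every cross-section, whatever their shape. The wall on which the particle sits therefore acts as a momentum that is never scattered.

Our contributions are the following.
\begin{enumerate}
\item For valley distributions (Assumptions~\ref{ass:valley}), with $J$ the matching symplectic matrix, we determine the relaxation time of \eqref{eq:sde} for $1\le\beta\le\Lambda^{-1/2}$, where $\Lambda$ bounds the curvature of the slow \emph{marginal}. The same upper bound holds for the exact splitting. It gives $O(\sqrt\Lambda/m)$ steps, with no dependence on the curvature of $U$.
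\item In the plane we bound the asymptotic variance of \eqref{eq:sde} without any product structure. The bound uses only the length of one regular closed level curve and the time needed to reach it.
\item For valley distributions with $m\asymp\Lambda\asymp\ell^{-2}$, under derivative bounds and from a warm start, we show that \eqref{eq:lie} reaches a fixed mean square error in $O(\ell^{1+1/r}d^{1/r}+d)$ evaluations.
\item We construct such distributions on which five standard samplers, used without preconditioning, cost at least $\ell^2$ up to logarithms for every tuning. The kinetic samplers among them are given exact Hamiltonian flows.
\end{enumerate}
We know of no earlier separation in cost between \eqref{eq:lie} and kinetic samplers that favours the former.

Several ideas are borrowed. The wall current is a classical counterpart of the edge current in the quantum Hall effect \cite{Hal}. Enhancement by a factor $\beta^2$ along open streamlines is well known in periodic homogenisation \cite{FP}. We use the modified norm of Dolbeault, Mouhot and Schmeiser \cite{DMS}, with elliptic estimates as in \cite{CLW,LW}. The comparison of MALA with a diffusion follows \cite{BH,Dal,DPZ}. Our counterexample is a smooth version of the unilluminable room of L.~and R.~Penrose \cite{PP}, built from a potential that separates in parabolic coordinates \cite[\S48]{LL}.

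Section~\ref{sec:setup} introduces the targets. Section~\ref{sec:rate} treats the diffusion and its exact splitting, Section~\ref{sec:cost} the numerical scheme, and Section~\ref{sec:lower} the other samplers. The proofs are collected in Section~\ref{sec:proofs} and the Appendix. Section~\ref{sec:disc} discusses the scope of the results.

\section{Valley distributions and the nonreversible diffusion}\label{sec:setup}

Throughout, $d=2n$, points are written $(u,y)\in\R^n\times\R^n$, and $J(u,y)=(-y,u)$. The generator of \eqref{eq:sde} is $\cL_\beta=\cS+\beta\cA$, where
\[
\cS=\Delta-\nabla U\cdot\nabla,\qquad \cA=\nabla_yU\cdot\nabla_u-\nabla_uU\cdot\nabla_y .
\]
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$, and $L^2_0(\pi)$ for the functions of mean zero.

\begin{assumptions}\label{ass:valley}
Let $M\ge2$ and $0<m\le\Lambda\le1$. The target is $\pi=\pi_0\circ\Psi$, where
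\[
\pi_0(u,y)=e^{-V(s_1(u_1),\dots,s_n(u_n))}\prod_{i=1}^nw_i(u_i,y_i),\qquad
\rho_i(t)=\int_\R w_i(t,y)\,dy,\qquad s_i(t)=\int_0^t\rho_i .
\]
All these functions are smooth, $w_i=e^{-W_i}>0$, and the following hold.
\begin{enumerate}
\item $\Psi$ is a diffeomorphism with $D\Psi\,J\,D\Psi^\top=J$ and $\|D\Psi\|_{\rm op}\le M$.
\item $\mu=e^{-V}ds$ is a probability measure with spectral gap $m$, and $\|\nabla^2V\|_{\rm op}\le\Lambda$.
\item For all $i$, $t$ and $y$ we have $M^{-1}\le\rho_i(t)\le M$ and
\begin{equation}\label{eq:cheeger}
\min\Big\{\int_{-\infty}^yw_i(t,\cdot),\int_y^\infty w_i(t,\cdot)\Big\}\le Mw_i(t,y),\qquad
\int_\R|\nabla W_i(t,\cdot)|^2w_i(t,\cdot)\le M.
\end{equation}
\item For all but at most $M$ indices $i$, every $w_i(t,\cdot)$ is symmetric about its median.
\end{enumerate}
\end{assumptions}

Under $\pi_0$ the vector $s=(s_i(u_i))_i$ has law $\mu$. Given $u$, the $y_i$ are independent with densities $w_i/\rho_i$. The inequalities \eqref{eq:cheeger} bound their Cheeger constants and their Fisher information. They involve no second derivatives, and they allow multimodal conditional laws. Condition 4 is void if $M\ge n$.

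The class contains \eqref{eq:warped} when $V$ satisfies condition 2 and $g_i'$, $\sigma_i'$ and $\log\sigma_i$ are bounded. This includes the warped Gaussian of \cite{DPZ} once its parabola is continued linearly in the tails. Taking $\Psi(u,y)=(u,y-\nabla g(u))$ gives the fully coupled target $\exp(-V(u)-\frac12|y-\nabla g(u)|^2)$, for any smooth $g$ with bounded Hessian. The sampler is never told $\Psi$, $V$ or the $w_i$.

From now on $C$ denotes a quantity of the form $M^c$, which may change from line to line. The exponent $c$ is absolute, except that it may depend on the Runge--Kutta method when one is involved.

We recall some standard facts \cite{BGL,MR}. The space $C_c^\infty$ is dense in $H^1(\pi)$. The semigroup $P_t$ of \eqref{eq:sde} is the analytic semigroup of the sectorial form
\begin{equation}\label{eq:form}
-\langle g,\cL_\beta f\rangle=\langle(I+\beta J)\nabla g,\nabla f\rangle
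\end{equation}
on $H^1(\pi)$. If $f,g\in H^1(\pi)$ and $\cA g\in L^2(\pi)$, then $\langle J\nabla g,\nabla f\rangle=\langle\cA g,f\rangle$.

Under Assumptions~\ref{ass:valley} we have $\nabla U\in L^1(\pi)$. Almost every trajectory of $\dot x=J\nabla\log\pi$ therefore has finite length on bounded time intervals. The flow $\varphi_t$ exists almost everywhere and defines a unitary group $e^{t\cA}f=f\circ\varphi_t$. The domain $D(\cA)$ contains every smooth $g$ with $g,\cA g\in L^2(\pi)$.

\section{Convergence of the diffusion and of the exact splitting}\label{sec:rate}

Let $Q=e^{h\cA}e^{\Delta t\cS}$, with $h=\beta\Delta t$. This is the transition operator of \eqref{eq:lie} when both parts are solved exactly.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:valley} hold, let $\beta>0$, and put $\lambda=m\min\{\beta^2,\Lambda^{-1}\}$.
\begin{enumerate}
\item For $f\in L^2_0(\pi)$ and $t\ge0$, we have $\|P_tf\|\le\sqrt3\,e^{-\lambda t/C}\|f\|$.
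\item If $h\le1$, then $\|Q^jf\|\le\sqrt3\,e^{-\lambda j\Delta t/C}\|f\|$ for $f\in L^2_0(\pi)$ and $j\ge0$.
\item There is a nonzero $f\in L^2_0(\pi)$ such that $\|P_tf\|\ge\frac12\|f\|$ whenever $t\le1/(Cm(1+\beta^2))$. This also holds for $\beta=0$.
\end{enumerate}
\end{theorem}

For $1\le\beta\le\Lambda^{-1/2}$ the relaxation time is thus of order $1/(m\beta^2)$. With $\beta=\Lambda^{-1/2}$ and $h=1$, the exact splitting relaxes in $C\sqrt\Lambda/m$ steps. This is the bound of \cite{CLW}, with the curvature of $U$ replaced by that of the marginal. If $\Lambda\le Mm$ and $\ell=m^{-1/2}$, it gives $C\ell$ steps, against a reversible relaxation time of order $\ell^2$.

In the plane, one level curve is enough. For $f\in L^2_0(\pi)$, let $\sigma_\beta^2(f)=2\langle f,(-\cL_\beta)^{-1}f\rangle$ be the asymptotic variance of the time average.

\begin{theorem}\label{thm:plane}
Let $\pi=e^{-U}$ be any smooth positive density on $\R^2$, and let $M\ge2$. Let $\Sigma$ be a closed level curve of $U$ of length $\ell\ge1$. Suppose that $|\nabla U|\ge1/M$ on $\Sigma$, and that $|\nabla U|\le M$ and $\|\nabla^2U\|_{\rm op}\le M$ within distance one of $\Sigma$. Suppose also that $\|g\|^2\le t_\Sigma\|\nabla g\|^2$ for all $g\in H^1(\pi)$ vanishing near $\Sigma$. Then, for $\beta>0$ and $f\in L^2_0(\pi)$,
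\[
\sigma^2_\beta(f)\le C(1+t_\Sigma)\big(1+\ell^2/\beta^2\big)\|f\|^2 .
\]
\end{theorem}

One may take for $t_\Sigma$ the largest mean time that the reversible diffusion needs to hit $\Sigma$. The curve may bound a spiral or a branching maze.

\section{Computational cost of the splitting scheme}\label{sec:cost}

Fix an explicit Runge--Kutta method $\Phi_h$ of order $r\ge1$. A step of \eqref{eq:lie} then uses a fixed number of evaluations of $U$ and $\nabla U$. We require derivative bounds only on a set of high probability.

\begin{assumptions}\label{ass:reg}
There is a Borel set $\cG$ with $\pi(\cG^c)\le\eta$ such that, at all points within maximum-norm distance one of $\cG$,
\[
\max_i\sum_{j_1,\dots,j_k}|\partial_i\partial_{j_1}\cdots\partial_{j_k}U|\le M,\qquad 0\le k\le r+2 .
\]
\end{assumptions}

Consider \eqref{eq:warped} with $e^{-V}$ the density of $N(0,\ell^2I)$. If $g_i'$, $\log\sigma_i$ and their derivatives are bounded uniformly in $i$, then the assumption holds with $M$ bounded by a polynomial in $\log(d/\eta)$.

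\begin{theorem}\label{thm:cost}
Let Assumptions~\ref{ass:valley} and~\ref{ass:reg} hold with $\Lambda\le Mm$, and take $\beta=\ell:=m^{-1/2}$. There is a constant $C$ with the following property. Let $T\ge1$ and
\begin{equation}\label{eq:step}
\frac1{\Delta t}\ge C\Big(d+\ell\,(d\ell T^2)^{1/r}\Big),\qquad N=\lceil T/\Delta t\rceil .
\end{equation}
If the law of $\widehat X_0$ is at most $\omega\pi$, then for every measurable $f$ with $|f|\le1$,
\[
\E\Big|\frac1N\sum_{j=0}^{N-1}f(\widehat X_j)-\pi(f)\Big|^2\le C\omega\Big(\frac1T+\sqrt{N\eta}\Big).
\]
\end{theorem}

When the last term is negligible, mean square error $\epsilon^2$ therefore costs
\[
O\Big(\epsilon^{-2}\big(d+\ell\,(d\ell\epsilon^{-4})^{1/r}\big)\Big)
\]
evaluations, up to powers of $M$ and $\omega$. For the fourth order method used in \cite{DPZ}, the dependence on $\ell$ is $\ell^{5/4}$. The second part of \eqref{eq:step} asks that $\beta^{r+1}\Delta t^r$ be small, which is the quantity identified heuristically in \cite[Section~5.1]{DPZ}.

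\section{Comparison with reversible and kinetic samplers}\label{sec:lower}

We compare \eqref{eq:lie} with the following samplers. Each is started in equilibrium and estimates $\pi(f)$ by its ergodic average. The kinetic ones have identity mass matrix.
\begin{enumerate}
\item[(a)] Random walk Metropolis with proposal $N(x,\sigma^2I)$, and MALA, with any step size. The cost is the number of steps.
\item[(b)] Hamiltonian Monte Carlo with exact flow, full refreshment, and i.i.d.\ integration times $\tau$ of any law, independent of the state. The cost of $N$ iterations is $N\,\E(1+\tau)$.
\item[(c)] Kinetic Langevin dynamics with any friction $\alpha>0$, and continuous-time randomised Hamiltonian Monte Carlo with any refreshment rate $\alpha>0$. The cost is the simulated time.
\end{enumerate}
The target below has Gaussian coordinates of unit variance, on which the Verlet method is unstable for steps larger than two. Charging one evaluation per unit of time is therefore, up to a factor of two, generous to (b) and (c).

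\begin{theorem}\label{thm:lower}
Fix the Runge--Kutta method. There is $c>0$ such that, for all sufficiently large $\ell$ and all $3\le n\le\ell$, there are a target $\pi$ on $\R^{2n}$ and an observable $f$ with $|f|\le1$ for which the following hold.
\begin{enumerate}
\item Assumptions~\ref{ass:valley} and~\ref{ass:reg} hold with $m=\Lambda=\ell^{-2}$, $\eta=\ell^{-10}$ and $M\le(\log\ell)^c$. Started from $\pi$, the scheme \eqref{eq:lie} reaches mean square error $1/100$ within $(\log\ell)^c\,\ell^{1+1/r}d^{1/r}$ evaluations.
\item Each sampler in (a)--(c) has mean square error at least $1/4$ whenever its cost is at most $\ell^2/(\log\ell)^c$.
\end{enumerate}
\end{theorem}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{The wall current}

In this subsection Assumptions~\ref{ass:valley} are in force. The first lemma produces the variable that will play the part of a momentum.

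\begin{lemma}\label{lem:wall}
For each $i$ there is a smooth function $p_i$ on $\R^2$ with $|p_i|\le C$ and $\nabla p_i=\theta_i\nabla W_i$, where $\theta_i$ is a scalar function with $|\theta_i|\le C$, such that for every $t$
\begin{equation}\label{eq:flux}
\int_\R(p_i\,\partial_yW_i\,w_i)(t,y)\,dy=\int_\R(\partial_yp_i\,w_i)(t,y)\,dy=1 .
\end{equation}
If $w_i(t,\cdot)$ is symmetric, then $\int(p_iw_i)(t,y)\,dy=0$.
\end{lemma}

\begin{proof}
We drop the index. By \eqref{eq:cheeger} and Cauchy--Schwarz, $\int|\nabla w|\,dy\le M$. Hence $w(t,y)\to0$ as $y\to\pm\infty$, and $t\mapsto w(t,\cdot)$ is continuous in $L^1$. Since $w>0$, the median $y_*(t)$ is continuous. The first inequality in \eqref{eq:cheeger} gives $w(t,y_*(t))\ge1/(2M^2)$.

Choose a smooth $\chi\ge0$, compactly supported in $(0,1/(4M^2))$, with $\int\chi=\frac12$ and $\chi+|\chi'|\le C$. Put
\[
p(t,y)=\operatorname{sgn}(y-y_*(t))\,\chi(w(t,y)).
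\]
This function vanishes near the graph of $y_*$ and is locally a function of $w$ elsewhere. So it is smooth and its gradient has the stated form. Moreover,
\[
-\int p\,\partial_yw\,dy=\int_{-\infty}^{y_*}\chi(w)\,\partial_yw\,dy-\int_{y_*}^\infty\chi(w)\,\partial_yw\,dy=\frac12+\frac12 .
\]
This is the first identity in \eqref{eq:flux}, and the second follows on integrating by parts. In the symmetric case $p$ is odd about the median.
\end{proof}

The point of \eqref{eq:flux} is that its right-hand side does not depend on $t$.

\begin{lemma}\label{lem:corr}
There are a constant $K=M^c\ge2$ and a bounded symmetric operator $\cC$ on $L^2(\pi)$, with values in $H^1(\pi)\cap D(\cA)$, such that $\cA\cC$ is bounded and
\begin{equation}\label{eq:c1}
\|\cC f\|+\|\nabla\cC f\|\le Km^{-1/2}\|f\| .
\end{equation}
If $f\in H^1(\pi)$ has mean zero, $0\le\tau\le1$ and $f_\tau=e^{\tau\cA}f$, then
\begin{equation}\label{eq:c2}
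-2\langle f_\tau,\cA\cC f_\tau\rangle\ge\|f\|^2-K^2\frac\Lambda m\|\nabla f\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The map $\Psi$ preserves volume and conjugates the flows of $\pi$ and $\pi_0$. A symplectic matrix has the same norm as its inverse, so composition with $\Psi$ changes $\|\nabla f\|$ by a factor between $M^{-1}$ and $M$. We may therefore assume that $\Psi$ is the identity.

Let $\Pi$ be conditional expectation given $u$. We regard functions of $u$ as functions of $s$, and write $\partial_i$ and $\nabla_s$ for derivatives in $s$. Put
\[
q_i=\rho_i\,\partial_yW_i,\qquad e_i=\rho_i\,\partial_yp_i ,
\]
evaluated at $(u_i,y_i)$. Since $\nabla p_i$ is parallel to $\nabla W_i$,
\begin{equation}\label{eq:motion}
\cA s_i=q_i,\qquad \cA p_i=-e_i\,\partial_iV .
\end{equation}
Given $u$, the triples $(p_i,q_i,e_i)$ are independent. By \eqref{eq:cheeger} and \eqref{eq:flux},
\begin{equation}\label{eq:moments}
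\Pi q_i=0,\qquad\Pi(p_iq_i)=\Pi e_i=1,\qquad \Pi\big(q_i^2+e_i^2+|\nabla p_i|^2\big)\le C .
\end{equation}
The means $\bar p_i=\Pi p_i$ vanish for all but $M$ indices, so $\sum_i\bar p_i^2\le C$. Hence
\begin{equation}\label{eq:lin}
\Pi\Big[\Big(\sum_ia_ip_i\Big)^2\Big]\le C|a|^2\qquad\text{for every vector }a=a(u).
\end{equation}

\emph{Step 1: functions of the slow variables.} For $\psi\in C_c^\infty(\R^n)$ we have $\cA\psi=\sum_iq_i\partial_i\psi$. By \eqref{eq:moments},
\begin{equation}\label{eq:slow}
\Pi\cA\psi=0,\qquad\|\cA\psi\|+\|\nabla\psi\|\le C\|\nabla_s\psi\| .
\end{equation}
By closure, this holds for all $\psi\in H^1(\mu)$.

By Cheeger's inequality, each conditional law has Poincar\'e constant at most $4M^2$, and so does their product. Thus $\|f-\Pi f\|\le C\|\nabla f\|$.

For $f\in C_c^\infty$ we have $\partial_{u_i}\Pi f=\Pi\partial_{u_i}f+\Pi(f\zeta_i)$, where $\zeta_i=\partial_{u_i}\log(w_i/\rho_i)$. Given $u$, the $\zeta_i$ are independent and centred, with variances at most $M^2$. Bessel's inequality gives $\sum_i\Pi(f\zeta_i)^2\le M^2\,\Pi[(f-\Pi f)^2]$. Hence $\|\nabla_s\Pi f\|\le C\|\nabla f\|$, and this extends to $H^1(\pi)$. For $0\le\tau\le1$ it follows that
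\begin{equation}\label{eq:micro}
\|(I-\Pi)f_\tau\|\le\|f_\tau-\Pi f\|\le\|f-\Pi f\|+\tau\|\cA\Pi f\|\le C\|\nabla f\| .
\end{equation}

\emph{Step 2: the corrector.} Let $\cS_\mu=\Delta_s-\nabla V\cdot\nabla_s$. Given $f$, put $F=\Pi f-\pi(f)$, solve $-\cS_\mu\phi=F$, and define
\[
Bf=\sum_ip_i\,\partial_i\phi .
\]
Since $C_c^\infty$ is a core for $\cS_\mu$, and $\nabla$ and $\cA$ are closed, it suffices to prove the estimates below for $\phi\in C_c^\infty$. The spectral gap and Bochner's formula give
\begin{equation}\label{eq:bochner}
\|\nabla_s\phi\|^2\le\frac1m\|F\|^2,\qquad
\|\nabla_s^2\phi\|^2\le\|F\|^2+\Lambda\|\nabla_s\phi\|^2\le\frac{2\Lambda}m\|F\|^2 ,
\end{equation}
where the Hessian carries the Frobenius norm. For $G\in C_c^\infty$, integration by parts gives
\[
\|G\,\partial_iV\|^2=\int\big(G^2\partial_{ii}V+2G\,\partial_iG\,\partial_iV\big)d\mu
\le\Lambda\|G\|^2+\tfrac12\|G\,\partial_iV\|^2+2\|\partial_iG\|^2 .
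\]
Taking $G=\partial_i\phi$ and summing over $i$ yields
\begin{equation}\label{eq:weighted}
\sum_i\|\partial_iV\,\partial_i\phi\|^2\le\frac{10\Lambda}m\|F\|^2 .
\end{equation}

The gradient of $Bf$ in $(u_j,y_j)$ is $\partial_j\phi\,\nabla p_j+(\rho_j\sum_ip_i\partial_{ij}\phi,\,0)$. Since $\Lambda\le1$, the bounds \eqref{eq:moments}, \eqref{eq:lin} and \eqref{eq:bochner} give
\begin{equation}\label{eq:B}
\|Bf\|\le C\|\nabla_s\phi\|,\qquad \|Bf\|+\|\nabla Bf\|\le Cm^{-1/2}\|f\| .
\end{equation}

By \eqref{eq:motion}, $\cA Bf=\sum_{i,j}p_iq_j\partial_{ij}\phi-\sum_ie_i\,\partial_iV\,\partial_i\phi$. Subtracting $\cS_\mu\phi=-F$ gives
\begin{align*}
\cA Bf+F={}&\sum_i(p_iq_i-1)\partial_{ii}\phi+\sum_{i\ne j}(p_i-\bar p_i)q_j\,\partial_{ij}\phi\\
&+\sum_jq_j\sum_{i\ne j}\bar p_i\,\partial_{ij}\phi-\sum_i(e_i-1)\,\partial_iV\,\partial_i\phi .
\end{align*}
Given $u$, all four sums are centred. The first, third and fourth have independent terms. In the second, the term $(i,j)$ is orthogonal to all others except $(j,i)$. Using $|p_i|\le C$, $\sum_i\bar p_i^2\le C$, \eqref{eq:moments}, \eqref{eq:bochner} and \eqref{eq:weighted}, we obtain
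\begin{equation}\label{eq:AB}
\Pi\cA Bf=-F,\qquad\|\cA Bf\|\le C\sqrt{\Lambda/m}\,\|f\| .
\end{equation}

\emph{Step 3: symmetrisation.} For $g\in L^2(\pi)$, the function $B^*g$ depends only on $s$ and has mean zero. The first bound in \eqref{eq:B} gives $|\langle B^*g,F\rangle|\le C\|g\|\,\|(-\cS_\mu)^{-1/2}F\|$ for all $F\in L^2_0(\mu)$. Hence $B^*g\in H^1(\mu)$ and $\|\nabla_sB^*g\|\le C\|g\|$.

Set $\cC=B+B^*$. By \eqref{eq:slow} and \eqref{eq:B}, it satisfies \eqref{eq:c1}, and \eqref{eq:AB} holds with $\cC$ in place of $B$. Let $g$ have mean zero and write $g^\perp=(I-\Pi)g$. Then
\[
-2\langle g,\cA\cC g\rangle=2\|\Pi g\|^2-2\langle g^\perp,\cA\cC g\rangle\ge\|g\|^2-C\frac\Lambda m\|g^\perp\|^2 .
\]
Take $g=f_\tau$ and use \eqref{eq:micro} to obtain \eqref{eq:c2}.
\end{proof}

\subsection{Convergence of the diffusion and of the exact splitting}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
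Put $\varepsilon=\lambda/(2K^2\beta)$ and $\cN(f)=\|f\|^2-\varepsilon\langle f,\cC f\rangle$. We have $\lambda\le m\beta^2$ and $\lambda\le m/\Lambda\le1$, and hence $\lambda\le\beta\sqrt m$. Therefore
\begin{equation}\label{eq:eps}
\frac{\varepsilon K^2}m\le\frac\beta2,\qquad\varepsilon\beta K^2\frac\Lambda m\le\frac12,\qquad\varepsilon\le\frac18,\qquad\tfrac12\|f\|^2\le\cN(f)\le\tfrac32\|f\|^2 .
\end{equation}
By \eqref{eq:c1} and Young's inequality, every $g\in H^1(\pi)$ satisfies
\begin{equation}\label{eq:diss}
-2\|\nabla g\|^2+2\varepsilon\langle\nabla g,\nabla\cC g\rangle\le-\|\nabla g\|^2+\tfrac12\varepsilon\beta\|g\|^2 .
\end{equation}

\emph{Part 1.} Let $g=P_tf$ with $t>0$. By \eqref{eq:form}, the derivative $\frac d{dt}\cN(g)$ is the left side of \eqref{eq:diss} plus $2\varepsilon\beta\langle g,\cA\cC g\rangle$. Applying \eqref{eq:c2} with $\tau=0$, and then \eqref{eq:eps}, gives
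\[
\frac d{dt}\cN(g)\le-\tfrac12\varepsilon\beta\|g\|^2\le-\frac{\lambda}{6K^2}\,\cN(g).
\]
The equivalence of norms in \eqref{eq:eps} completes the proof.

\emph{Part 2.} Let $g=e^{\Delta t\cS}f$ and $D=\int_0^{\Delta t}\|\nabla e^{t\cS}f\|^2dt$. Then $\|g\|^2=\|f\|^2-2D$. The integrand is nonincreasing, so $\Delta t\|\nabla g\|^2\le D$. Integrating \eqref{eq:diss} along $e^{t\cS}f$ gives
\[
\cN(g)\le\cN(f)-D+\tfrac12\varepsilon h\|f\|^2 .
\]
With $g_\tau=e^{\tau\cA}g$, we have $\cN(g_h)=\cN(g)+2\varepsilon\int_0^h\langle g_\tau,\cA\cC g_\tau\rangle\,d\tau$. This identity is immediate on $D(\cA)$, and it extends to $L^2(\pi)$ because $\cA\cC$ is bounded. By \eqref{eq:c2} and \eqref{eq:eps},
\[
\cN(Qf)\le\cN(g)-\varepsilon h\|g\|^2+\tfrac12\Delta t\|\nabla g\|^2\le\cN(g)-\varepsilon h\|f\|^2+D .
\]
Adding the two estimates gives $\cN(Qf)\le(1-\lambda\Delta t/(6K^2))\,\cN(f)$, which we iterate.

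\emph{Part 3.} Choose a nonzero function $f$ of $s$ with mean zero and $\|\nabla_sf\|^2\le2m\|f\|^2$. Then $\|\nabla f\|^2\le Cm\|f\|^2$. For $g=P_tf-f$, formula \eqref{eq:form} gives
\[
\frac12\frac d{dt}\|g\|^2\le-\|\nabla g\|^2+\sqrt{1+\beta^2}\,\|\nabla g\|\,\|\nabla f\|\le\frac{1+\beta^2}4\|\nabla f\|^2 .
\]
So $\|g\|\le\frac12\|f\|$ on the stated time interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
In a disc of radius $1/(100M^2)$ about a point of $\Sigma$, the gradient of $U$ changes by at most one hundredth of its length. The level set is therefore a single graph of curvature at most $C$ there. It follows that $\Sigma$ has a tubular neighbourhood of radius $1/C$, in which $U$ is strictly monotone along normals.

Let $\theta\in\R/\ell\mathbb Z$ be the arc length parameter of the nearest point of $\Sigma$, and let $z=U-U|_\Sigma$. For some $\delta=1/C$, the pair $(\theta,z)$ is a system of coordinates on a band $\mathcal B=\{|z|<\delta\}$ around $\Sigma$. Its derivative and the inverse of its derivative are bounded by $C$. Write $\pi_\Sigma$ for the value of $\pi$ on $\Sigma$.

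Apply the hypothesis on $t_\Sigma$ after multiplying by a cutoff that vanishes near $\Sigma$ and equals one outside $\mathcal B$. This gives
\begin{equation}\label{eq:hit}
\|g\|\le C\sqrt{1+t_\Sigma}\,\big(\|\nabla g\|+\|g1_{\mathcal B}\|\big),\qquad g\in H^1(\pi).
\end{equation}
Since $\mathcal B$ satisfies a Poincar\'e inequality, so does $\pi$. Normalise $\|f\|=1$. By the Lax--Milgram theorem, $-\cL_\beta\phi=f$ has a weak solution, and $\sigma_\beta^2(f)=2Y^2$ with $Y=\|\nabla\phi\|$.

Choose $\chi\ge0$ in $C_c^\infty(-\delta,\delta)$ with $\int\chi e^{-z}dz=1$ and $\chi+|\chi'|\le C$. Let $\bar\phi(\theta)=\int\phi\,\chi e^{-z}dz$, and add a constant to $\phi$ so that $\int\bar\phi\,d\theta=0$. Let $G$ be the periodic primitive of $\bar\phi$ with mean zero. Put
\[
g=\chi(z)G(\theta),\qquad X^2=\pi_\Sigma\int\bar\phi^2\,d\theta ,
\]
with $g=0$ outside $\mathcal B$. Then $\|g\|+\|\nabla g\|\le C\ell X$.

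Since $\cA g\,dx=\pm\,dg\wedge dU$, we have the exact identity
\[
|\langle\phi,\cA g\rangle|=\pi_\Sigma\Big|\iint\phi\,\chi(z)e^{-z}G'(\theta)\,dz\,d\theta\Big|=X^2 .
\]
Testing the equation against $g$ gives $\beta X^2\le\|g\|+Y\|\nabla g\|$, so $X\le C(\ell/\beta)(1+Y)$. The Poincar\'e inequality in $z$ gives $\|\phi1_{\mathcal B}\|\le C(X+Y)$. By \eqref{eq:hit},
\[
Y^2=\langle f,\phi\rangle\le\|\phi\|\le A(1+Y),\qquad A=C\sqrt{1+t_\Sigma}\,(1+\ell/\beta)\ge1 .
\]
Hence $Y\le2A$.
\end{proof}

\subsection{Cost of the splitting scheme}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
It suffices to treat $\widehat X_0\sim\pi$ and $\pi(f)=0$, with $|f|\le1$. We have $\lambda=m/\Lambda\ge1/M$. By Theorem~\ref{thm:rate}, there is $j_0\le C/\Delta t$ such that $\|Q^{j_0}g\|\le\frac14\|g\|$ on $L^2_0(\pi)$. The claim is trivial if $N<j_0$ or $N\eta>1$, so we exclude these cases.

The constant in \eqref{eq:step} will be chosen larger than the constants in Steps 1 and 2. This makes $h$, $d\Delta t$ and $d\ell h^rT^2$ as small as needed.

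Let $\widehat P$ be the kernel of \eqref{eq:lie}. We kill the chains when they leave $\cG$, setting $\bar P=1_{\cG}\widehat P$ and $\bar Q=1_{\cG}Q$.

\emph{Step 1: approximate invariance.} The Taylor expansion of a Runge--Kutta method is valid in any norm, with constants depending only on the method and on the derivatives of the vector field. We use the maximum norm, and apply the expansion also to the variational equation. Within distance $\frac12$ of $\cG$ this gives
\begin{equation}\label{eq:rk}
|\Phi_h-\varphi_h|_\infty+\|D\Phi_h-D\varphi_h\|_{\infty\to\infty}\le Ch^{r+1}.
\end{equation}
In the same region both maps move points by at most $\frac18$, and their derivatives are within $\frac12$ of the identity. In particular, $\Phi_h$ is injective on $\cG$.

The exact flow preserves $U$ and volume. So on $\cG$,
\[
|U\circ\Phi_h-U|+|\log\det D\Phi_h|\le\delta:=Cdh^{r+1}.
\]
Since MALA preserves $\pi$, a change of variables gives $\pi\bar P\le e^\delta\pi$. Also $N\delta\le CTd\ell h^r\le1/T$. For $j\le N$ it follows that
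\begin{equation}\label{eq:dom}
\pi\bar P^j\le(1+2/T)\,\pi\le3\pi .
\end{equation}
The probability of being killed within $N$ steps is thus at most $3N\eta$. Consequently $g_j=\bar P^jf$ satisfies
\begin{equation}\label{eq:mean}
|g_j|\le1,\qquad|\pi(g_j)|\le4/T+3N\eta,\qquad j\le N.
\end{equation}

\emph{Step 2: comparison over $j_0$ steps.} Fix $x\in\cG$. We pass from $\widehat P(x,\cdot)$ to $Q(x,\cdot)$ through two intermediate kernels.

The first is obtained by omitting the accept--reject step. By Lemma~\ref{lem:mala}, this changes the kernel by at most $C(\sqrt d\,\Delta t^{3/2}+d\Delta t^2)$ in total variation.

For the second, let $b$ be $-\nabla U$ composed with the projection onto the cube $\{|\cdot-x|_\infty\le1\}$. This field is $M$-Lipschitz in the Euclidean norm, and $|b|_\infty\le M$. Replace the drift of the reversible diffusion in $Q(x,\cdot)$ by $b$. The change in total variation is at most the probability of leaving the cube, which is at most $Cd\Delta t^2$ by a fourth moment bound.

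To compare the two intermediate kernels, note that the first is the law at time $\Delta t$ of
\[
Y_t=\varphi_h(x)+t\Big(\frac{\Phi_h(x)-\varphi_h(x)}{\Delta t}+b(\Phi_h(x))\Big)+\sqrt2\,W_t .
\]
By Girsanov's theorem and \eqref{eq:rk}, its relative entropy with respect to the second is at most
\[
\frac14\,\E\int_0^{\Delta t}\Big|\frac{\Phi_h(x)-\varphi_h(x)}{\Delta t}+b(\Phi_h(x))-b(Y_t)\Big|^2dt
\le Cd\Big(\frac{h^{2r+2}}{\Delta t}+\Delta t^2\Big).
\]

Send all four chains to a common absorbing state when they leave $\cG$. Over $j_0$ steps the total variation errors add, and so do the relative entropies. By Pinsker's inequality, the signed kernel $Z=\bar P^{j_0}-\bar Q^{j_0}$ satisfies
\[
\sup_x|Z|(x,\R^d)\le C\big(\sqrt{d\Delta t}+\sqrt d\,\ell h^r\big)\le\frac1{64}.
\]
By \eqref{eq:dom}, $\pi|Z|\le4\pi$. Cauchy--Schwarz then gives $\|Zg\|\le\frac14\|g\|$.

\emph{Step 3: the mean square error.} If $|g|\le1$, then $|(Q^{j_0}-\bar Q^{j_0})g|\le1-\bar Q^{j_0}1$. The last function takes values in $[0,1]$ and has mean at most $N\eta$. Hence, for $j\le N$,
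\[
\|g_{j+j_0}\|\le\|Q^{j_0}g_j\|+\|Zg_j\|+\sqrt{N\eta}\le\tfrac12\|g_j\|+|\pi(g_j)|+\sqrt{N\eta}.
\]
With \eqref{eq:mean}, this gives $\|g_j\|\le2^{-\lfloor j/j_0\rfloor}+8(T^{-1}+\sqrt{N\eta})$.

Let $\bar X$ be the killed chain, and set $f=0$ at the absorbing state. By \eqref{eq:dom},
\[
|\E f(\bar X_i)f(\bar X_{i+j})|=|(\pi\bar P^i)(fg_j)|\le3\|g_j\| .
\]
The average of $f$ along $\bar X$ therefore has second moment at most $12j_0/N+48(T^{-1}+\sqrt{N\eta})$. Finally, $j_0/N\le C/T$, and the original and killed chains differ with probability at most $3N\eta$.
\end{proof}

\subsection{Lower bounds for reversible and kinetic samplers}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $R=8\log\ell$. In this proof $A\lesssim B$ means $A\le R^{c}B$, with $c$ independent of $\ell$, of $n$ and of all tuning parameters.

Take $\Psi$ to be the identity and $\mu=N(0,\ell^2I)$. For $i\ge2$, let $w_i(t,\cdot)$ be the standard Gaussian density. Let $f=\sin(s_1/\ell)$, so that $\pi(f)=0$ and $\|f\|^2=(1-e^{-2})/2>2/5$. It remains to choose $W=W_1$. We write $z=(u,y)$ for the coordinates of the first plane.

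\emph{Step 1: a room that cannot be crossed.} Consider Newton's equations $\dot z=v$, $\dot v=-\nabla D(z)$ for
\[
D(z)=2u^2+\tfrac12y^2+\frac1{|z|}.
\]
With $L=uv_y-yv_u$, we have $\dot L=3uy$, $\dot v_y=-y+y/|z|^3$ and $\frac d{dt}(u/|z|)=-yL/|z|^3$. Therefore
\begin{equation}\label{eq:rl}
a(z,v)=uv_y^2-yv_uv_y+\frac u{|z|}-uy^2
\end{equation}
is a first integral. On the axis $y=0$ we have $a\ge1$ for $u>0$ and $a\le-1$ for $u<0$. A trajectory that enters the upper half plane on one side of the origin must leave on the same side, whatever its energy. We shall join copies of this room by channels in the lower half plane.

\emph{Step 2: the valley.} Let $\Gamma(t)=t^2/2+1/t$ and $\nu(u)=\min\{(|u|-1)_+,1\}$. For $|u|\le2R$, define
\[
W^0(u,y)=\begin{cases}
\frac32u^2+\Gamma\big(\max\{|z|,\frac1{2R}\}\big),&y\ge0,\\[2pt]
W^0(u,0)\big(1-\nu(u)\min\{|y|,1\}\big)+\frac12y^2,&y<0.
\end{cases}
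\]
Extend $W^0$ with period $4R$ in $u$. The function $\phi^0=W^0-y^2/2$ is nonnegative, and its supremum and Lipschitz constant are $O(R^2)$. Moreover, $W^0=D$ on the open $R^{-3}$-neighbourhood of
\[
\Omega=\{|u|\le R,\ y\ge R^{-3},\ |z|\ge2/(3R)\}.
\]

Let $\zeta$ be a smooth periodic cutoff at scale $R^{-3}$, equal to one near the translates $\Omega_k=\Omega+(4Rk,0)$ and supported within $R^{-3}/2$ of them. Let $\tilde\phi$ be a mollification of $\phi^0$ at the same scale. Set
\[
W=\tfrac12y^2+\zeta\phi^0+(1-\zeta)\tilde\phi .
\]
For large $R$, the function $W$ is smooth, $|W-W^0|\le1$, and $W=D$ near $\Omega$. The derivatives of $W-y^2/2$ of each fixed order are bounded by a power of $R$.

We check \eqref{eq:cheeger}. For each $u$, the function $W^0(u,\cdot)$ is nonincreasing up to a point of $[-1,1]$ and nondecreasing afterwards. For $|u|\le1$, this holds because $\Gamma$ decreases on $(0,1]$ and increases on $[1,\infty)$. For $|u|\ge1$, it holds because the function is convex on $y\le0$, decreasing on $y\le-1$ and increasing on $y\ge0$. Also $\operatorname{sgn}(y)\,\partial_yW^0\ge1$ for $|y|\ge2$. So the first inequality of \eqref{eq:cheeger} holds for $e^{-W^0}$ with constant $4$, and for $e^{-W}$ with constant $4e^2$. The second follows from $|\nabla W|\lesssim1+|y|$ and $W\ge y^2/2-1$.

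If $|u|\le2$, then $W^0\le11$ on $1\le y\le2$. If $|u|\ge2$, then $W^0\le2$ on $-2\le y\le-1$. Hence $e^{-12}\le\rho_1\le e\sqrt{2\pi}$, and Assumptions~\ref{ass:valley} hold with $M$ a power of $R$.

Assumptions~\ref{ass:reg} hold with $\cG=\{|y_i|\le R,\ |s_i|\le R\ell\text{ for all }i\}$, whose complement has probability at most $\ell^{-10}$ for large $\ell$. Part 1 now follows from Theorem~\ref{thm:cost}, with $T$ a power of $R$.

\emph{Step 3: an almost conserved position.} Let $H=|v|^2/2+W(z)$. On the open set $\{H<R\}$ we have $W^0<R+1$ and $|v|^2/2<R+1$. This has two consequences. If $y\le R^{-3}$, then $u\notin4R\mathbb Z$, because $W^0\ge2R$ on those half lines. If $y\ge R^{-3}$, then $z$ lies in some $\Omega_k$.

Let $\vartheta:\R\to[0,1]$ be smooth, zero on $(-\infty,-\frac12]$ and one on $[\frac12,\infty)$. On $\{H<R\}$, define
\[
\cK(z,v)=\begin{cases}\lfloor u/(4R)\rfloor,&y\le R^{-3},\\
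k-1+\vartheta\big(a(z-(4Rk,0),v)\big),&z\in\Omega_k .\end{cases}
\]
Consider a point of the interface $y=R^{-3}$, say with $k=0$. By \eqref{eq:rl},
\[
\operatorname{sgn}(u)\,a\ge1-\tfrac32R^{-2}-(R+1)R^{-3}-R^{-5}>\tfrac12 .
\]
So the two definitions are locally constant there, and they agree. Thus $\cK$ is a smooth first integral of the Hamiltonian $H$ on $\{H<R\}$, and $|\nabla_v\cK|\lesssim1$.

Let $S=s_1(4R)\lesssim1$. By periodicity, $|s_1(u)-S\cK|\le2S$. The function
\[
F=\vartheta(R/2+1-H)\,\sin(S\cK/\ell),
\]
extended by zero, is a smooth first integral of $H$ on all of $\R^4$.

From now on, norms refer to $\pi\otimes N(0,I)$. The conditional expectation $\E[e^{H/2}\mid u]$ is bounded by an absolute constant, so $\mathbb P(H>R/2\mid u)\lesssim e^{-R/4}=\ell^{-2}$. It follows that
\begin{equation}\label{eq:F1}
\|F-f\|^2\lesssim\ell^{-2},\qquad\E\big[|\nabla_vF|^2\mid u\big]\lesssim\ell^{-2}.
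\end{equation}
Let $\cH=v\cdot\nabla_x-\nabla U\cdot\nabla_v$ be the Liouville operator of the full target. Only the slow force acts on $F$, so $\cH F=-\ell^{-2}s_1\rho_1\,\partial_{v_u}F$. Hence
\begin{equation}\label{eq:F2}
\|\cH F\|\lesssim\ell^{-2}.
\end{equation}

The mean square error of a stationary ergodic average is an average of autocovariances. It therefore suffices to show that the autocovariance of $f$ stays above $1/4$ within the stated budget.

\emph{Step 4: the samplers in (c).} Their generators are $\cH+\alpha\mathcal R$. Here $\mathcal R$ is $\Delta_v-v\cdot\nabla_v$ or $\Pi_v-I$, and $\Pi_v$ averages over the velocity. In both cases $C_c^\infty$ is a core. For the first this is shown in \cite[Section~5.2]{HN}, and the second is a bounded perturbation of a complete flow. The Dirichlet form $\mathcal E$ of $\mathcal R$ satisfies
\[
\|(I-\Pi_v)g\|^2\le\mathcal E(g)\le\|\nabla_vg\|^2 .
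\]
Let $P^\alpha_t$ be the semigroup.

Suppose that $\alpha\le1$, and put $g=P^\alpha_tF-F$, so that $\|g\|\le2$. By \eqref{eq:F1} and \eqref{eq:F2},
\[
\frac12\frac d{dt}\|g\|^2\le-\alpha\mathcal E(g)-\alpha\mathcal E(g,F)+\langle g,\cH F\rangle
\le\frac\alpha4\mathcal E(F)+2\|\cH F\|\lesssim\ell^{-2}.
\]
Suppose that $\alpha\ge1$, and put $g=P^\alpha_tf-f$. Since $\Pi_v(v\cdot\nabla f)=0$,
\[
\frac12\frac d{dt}\|g\|^2\le-\alpha\mathcal E(g)+\sqrt{\mathcal E(g)}\,\|\nabla f\|\le\frac{\|\nabla f\|^2}{4\alpha}\lesssim\ell^{-2}.
\]
In either case $\|P^\alpha_tf-f\|^2\lesssim(1+t)/\ell^2$, which gives the claim.

\emph{Step 5: the samplers in (a) and (b).} These are reversible chains $P$ on $\R^d$. Since $1-x^j\le j(1-x)$ on $[-1,1]$,
\[
\langle f,P^jf\rangle\ge\|f\|^2-j\,\delta_f,\qquad\delta_f=\tfrac12\,\E|f(X_1)-f(X_0)|^2 .
\]
For Hamiltonian Monte Carlo, we have $\|e^{\tau\cH}f-f\|\le\min\{2,\ 2\|f-F\|+\tau\|\cH F\|\}$. By \eqref{eq:F1} and \eqref{eq:F2}, $\delta_f\lesssim\E(1+\tau)/\ell^2$, as required.

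For the Metropolis chains, denote the proposal by primes. In equilibrium, $y_2'$ and $y_3'$ are independent $N(0,\varsigma^2)$ variables, and they are independent of $(u_1,u_1')$. Here $\varsigma^2=1+\sigma^2$ for the random walk and $\varsigma^2=1+\Delta t^2$ for MALA. In both cases $\E|u_1'-u_1|^2\lesssim\varsigma^2$. Since $X_1\sim\pi$, the probability that a proposal has $\max\{|y_2'|,|y_3'|\}>R$ and is accepted is at most $\ell^{-2}$. Thus
\[
\delta_f\lesssim\ell^{-2}+\ell^{-2}\,\E|u_1'-u_1|^2\;\mathbb P\big(|y_2'|\le R,\ |y_3'|\le R\big)
\lesssim\ell^{-2}\big(1+\varsigma^2(R/\varsigma)^2\big)\lesssim\ell^{-2}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}

Acceleration in both families of samplers rests on a nearly conserved quantity that is correlated with the velocity of the slow variables. Kinetic samplers use the momentum, which a rough potential can scatter. The skew drift can use the wall of the valley, and the correlation \eqref{eq:flux} is then the same for every shape of wall. On valley distributions this lets \eqref{eq:lie} keep, up to a factor $(d\ell)^{1/r}$ and an additive term $d$, the square-root gain that kinetic samplers can lose.

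The results have three main restrictions.
\begin{enumerate}
\item For $d>2$, the matrix $J$ must be compatible with the valley in the sense of Assumptions~\ref{ass:valley}. We prove nothing about the randomly chosen matrices used in \cite{DPZ}.
\item Theorem~\ref{thm:lower} concerns the listed samplers, and is not a lower bound for all algorithms. It does not cover other mass matrices or anisotropic proposals, and our example is easy for a method that knows its long direction. In the plane, even isotropic random walk proposals can profit from large steps \cite{BRTP}. This is why the example has additional fast variables.
\item Theorem~\ref{thm:cost} concerns bounded observables and a warm start.
\end{enumerate}
Two questions remain open here: whether a compatible $J$ can be learned from the chain, and whether the symmetry condition can be dropped while keeping constants independent of the dimension.

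\appendix
\section{The rejection probability of MALA}

\begin{lemma}\label{lem:mala}
Let Assumptions~\ref{ass:reg} hold and let $\Delta t\le1$. From any point $z$ within maximum-norm distance $\frac12$ of $\cG$, MALA rejects with probability at most $C(\sqrt d\,\Delta t^{3/2}+d\Delta t^2)$.
\end{lemma}

\begin{proof}
The proposal is $z+\xi$, where $\xi=-\Delta t\nabla U(z)+\sqrt{2\Delta t}\,G$ and $G\sim N(0,I)$. It is accepted with probability $\min\{1,e^{-A}\}$, where
\[
A=U(z+\xi)-U(z)-\tfrac12\,\xi\cdot\big(\nabla U(z)+\nabla U(z+\xi)\big)+\tfrac{\Delta t}4\big(|\nabla U(z+\xi)|^2-|\nabla U(z)|^2\big).
\]
Since $\E\xi_i^4\le C\Delta t^2$, the event $|\xi|_\infty>\frac12$ has probability at most $Cd\Delta t^2$. Off this event, the segment from $z$ to $z+\xi$ lies in the region of Assumptions~\ref{ass:reg}. There the inequality of arithmetic and geometric means gives
\[
|\nabla^4U[\xi,\xi,\xi,\xi]|\le M\sum_i\xi_i^4,\qquad\big|\nabla^2(|\nabla U|^2)[\xi,\xi]\big|\le4M^2|\xi|^2 .
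\]
By Taylor's theorem, $A$ equals
\[
-\tfrac1{12}\nabla^3U(z)[\xi,\xi,\xi]+\tfrac{\Delta t}2\,\nabla U(z)\cdot\nabla^2U(z)\,\xi
\]
up to a remainder of expected absolute value at most $Cd\Delta t^2$. Replacing $\xi$ by $\sqrt{2\Delta t}\,G$ causes an error of the same order.

What remains is $\Delta t^{3/2}$ times an odd polynomial in $G$. By Assumptions~\ref{ass:reg}, each of its $d$ partial derivatives has second moment at most $C$. By the Gaussian Poincar\'e inequality, its $L^2$ norm is at most $C\sqrt d$. The lemma follows from $1-\min\{1,e^{-A}\}\le|A|$.
\end{proof}

\end{document}
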